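# PATH CERTIFICATES FROM WEAK DIFFUSION RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak Schedule Deviation (WSD) uses a Gaussian kernel to test whether a diffusion velocity transports the interpolation of its own endpoint law. This paper determines what a small value certifies about the generated probability path. Fix the dimension, and consider velocity errors with Lipschitz constant $L$ and squared WSD at most $1/n$. For gradient velocities, the worst bounded-Lipschitz path error has order $\min\{1,L/\sqrt{\log n}\}$. For general velocities in dimension at least two, it is $e^{O(\sqrt L)}\min\{1,e^{L/2}/\sqrt{\log n}\}$. The resolution $n$ needed for a certificate thus changes from exponential in $L^2$ to doubly exponential in $L$, with a sharp transition at $L=(1+o(1))\log\log n$. The cause is an interaction between two individually harmless errors: oscillations that the kernel barely sees, and flows with exactly zero residual. With $L=O(\log\log n)$, they can carry the midpoint law close to any prescribed distribution while both endpoints stay exactly Gaussian. The upper bounds cover all Gaussian-smoothed compactly supported endpoints, and the lower bounds hold for the standard Gaussian.

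## 1 INTRODUCTION

A residual diagnostic is useful to the extent that a small residual rules out a wrong path. I show that, for Gaussian-kernel diagnostics of diffusion models, the strength of this guarantee depends on whether the velocity is a gradient. The non-gradient part of the velocity error contributes nothing to the residual. It nevertheless adds an exponential to the cost of certification.

Anonymous (2026) finds sharp random-feature budgets for estimating squared WSD down to the scale $1/n$, where $n$ is the sample size. Two families of examples appear in that work. Periodic loops have exponentially small residuals and determine the budgets. Gaussian rotations leave the marginals unchanged and increase the estimator's variance. The same work shows that WSD cannot control the norm in its path-stability bound without further regularity. It leaves open what WSD controls under the derivative bounds that its own examples satisfy.

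I answer that question by letting the two kinds of example act on each other. Table 1 gives the outcome.

Table 1: **The gradient constraint removes one exponential.** Both rows concern models with a Gaussian own endpoint and integrated squared WSD at most $1/n$. Errors are capped at a constant. In the last column, $L\to\infty$ and $\varepsilon\to0$.

| Velocities | Worst path error | Resolution certifying error $\varepsilon$ |
|---|---|---|
| Gradient, including all scalar models | $\Theta(L/\sqrt{\log n})$ | $\log n=\Theta(L^2/\varepsilon^2)$ |
| General, $d\ge2$ | $e^{L/2+O(\sqrt L)}/\sqrt{\log n}$ | $\log n=e^{(1+o(1))L}/\varepsilon^2$ |

The rows are Theorems 1 and 2. In the second, a rapidly oscillating field moves each particle a tiny distance. A Gaussian-preserving flow then magnifies the resulting pattern at almost the largest rate its Lipschitz constant permits. Proposition 1 locates the transition, and Theorem 3 shows that the magnified pattern can be arbitrary. Proposition 2 shows that changing the kernel cannot remove the amplification.

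Earlier path bounds use the total variation of the residual (Pfrommer et al., 2025) or the full velocity error (Albergo & Vanden-Eijnden, 2023). WSD alone controls neither. For stochastic samplers, the gradient projection of the error controls the output (Khelifa et al., 2026). I show that its deterministic counterpart carries an unavoidable exponential factor, and I identify the exponent. The proofs use Fourier splitting, interior elliptic estimates and a horseshoe construction. Appendix B compares these ingredients with prior work.

## 2 MODEL, RESIDUAL, AND CERTIFICATION CRITERIA

### 2.1 Reference path and weak residual

Fix a dimension $d$, a squared bandwidth $s>0$, and $\tau=\pi/2$. Write $\gamma=N(0,I_d)$ and let $\phi$ be its density. Call an endpoint *regular* if $\nu_0=\mu_0*N(0,\varsigma^2I_d)$, with $\mu_0$ compactly supported and $\varsigma>0$. For independent $X_0\sim\nu_0$ and $Z\sim\gamma$, set

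$$X_t=\cos(\tau t)X_0+\sin(\tau t)Z,\qquad v_t^*(x)=\mathbb E[\dot X_t\mid X_t=x],\qquad 0\le t\le1.$$

Let $P_t$ and $p_t$ be the law and density of $X_t$. A model velocity $v$ has error $u_t=v_t-v_t^*$ and residual $R_t=-\nabla\cdot(u_tp_t)$. For the kernel $e^{-|x-y|^2/(2s)}$, with spectral density $\pi_s=N(0,I_d/s)$,

$$\mathrm{WSD}_t^2=\int|\widehat R_t(\omega)|^2\pi_s(\omega)\,d\omega,\qquad q(v)=\int_0^1\mathrm{WSD}_t^2\,dt.\tag{1}$$

Let $\Pi_t$ project $L^2(P_t;\mathbb R^d)$ orthogonally onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$. The residual depends only on $\Pi_tu_t$.

### 2.2 Compatible models and path error

Let $Q_t$ be the marginal obtained by solving $\dot x=v_t(x)$ from $Q_1=\gamma$. For $L\ge1$, the class $\mathcal V(L)$ contains the velocities that are jointly continuous together with their spatial gradients and satisfy

$$|u_t(0)|\le L,\qquad \operatorname{Lip}(u_t)\le L,\qquad Q_0=\nu_0.\tag{2}$$

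The last condition makes $\nu_0$ the model's own endpoint. The subclass $\mathcal V^\nabla(L)$ requires every $v_t$ to be a gradient. The two classes coincide when $d=1$. For suitable $L$, $\mathcal V(L)$ contains the periodic and rotation loops of Anonymous (2026).

Let $d_{\rm BL}$ be the metric dual to $\max\{\|\varphi\|_\infty,\operatorname{Lip}\varphi\}$. For $n\ge3$, define

$$\mathcal D(v)=\sup_t d_{\rm BL}(Q_t,P_t),\qquad \Omega_n(L)=\sup\{\mathcal D(v):v\in\mathcal V(L),\ q(v)\le1/n\}.\tag{3}$$

Define $\Omega_n^\nabla(L)$ in the same way over $\mathcal V^\nabla(L)$. These are the best path guarantees that follow from the certificate $q\le1/n$.

## 3 TWO SHARP CERTIFICATION RATES

Unless stated otherwise, constants depend only on $d$, $s$ and $\nu_0$. Proofs are in Appendix A. The examples behind the lower bounds are bounded and satisfy the stronger certificate $\sup_t\mathrm{WSD}_t^2\le1/n$.

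**Theorem 1** (Gradient velocities)**.** *For every regular endpoint,*

$$\Omega_n^\nabla(L)\le \frac{CL}{\sqrt{\log n}}.\tag{4}$$

*For $\nu_0=\gamma$ and $L\ge12\pi$, also $\Omega_n^\nabla(L)\ge c\min\{1,L/\sqrt{\log n}\}$.*

**A gradient error is small near the reference trajectories.** The certificate resolves frequencies up to $r\asymp\sqrt{\log n}$. The derivative bound controls the remaining frequencies, so the projected error has size $O(L/r)$. When the error is a gradient, an elliptic estimate extends this bound to its supremum over neighborhoods whose radii do not depend on $L$ or $r$. Trajectories can then be compared using only the Lipschitz constant of the reference.

**Theorem 2** (General velocities)**.** *For every regular endpoint,*

$$\Omega_n(L)\le\frac{Ce^{L/2}}{\sqrt{\log n}}.\tag{5}$$

*For $d\ge2$ and $\nu_0=\gamma$, there is a constant $M_0$ such that, whenever $M_0\le M\le\sqrt L$,*

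$$\Omega_n(L)\ge e^{-11M}\min\left\{1,\frac{e^{L/2-CL/M}}{\sqrt{\log n}}\right\}.\tag{6}$$

*In particular, for $L\ge M_0^2$ and uniformly in $n$,*

$$\Omega_n(L)=e^{O(\sqrt L)}\min\{1,e^{L/2}/\sqrt{\log n}\}.$$

**The exponent $1/2$ comes from the own endpoint.** The two paths agree at both ends, so a discrepancy has at most half the time interval in which to grow. Attaining that rate requires more than a hyperbolic fixed point, which retains only exponentially little mass. The construction repeatedly folds a thin slab and stretches it by $e^M$. Each stretch uses $M+O(1)$ of the integrated Lipschitz budget and each fold uses $O(1)$. The mass of the slab does not depend on the number of repetitions.

The last column of Table 1 follows by solving these bounds for $n$, with $M=\min\{\sqrt L,\frac1{12}\log(1/\varepsilon)\}$ in (6).

## 4 THE LIPSCHITZ THRESHOLD AND ARBITRARY MIDPOINTS

Throughout this section, $d\ge2$ and $\nu_0=\gamma$. By Theorem 1, the certificate forces the path error of gradient models to vanish exactly when $L=o(\sqrt{\log n})$. For general models it fails much earlier.

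**Proposition 1** (Lipschitz phase transition)**.** *Let $L_n=\kappa\log\log n$ with $\kappa>0$. If $\kappa<1$, then*

$$\Omega_n(L_n)=(\log n)^{-(1-\kappa)/2+o(1)}.$$

*If $\kappa>1$, then $\liminf_n\Omega_n(L_n)>0$.*

A larger multiple of $\log\log n$ permits any intermediate law, including near-collapse to a point.

**Theorem 3** (Arbitrary midpoint)**.** *For every probability measure $\mu$ on $\mathbb R^d$ and every $\varepsilon>0$, there is a constant $C_{\mu,\varepsilon}$ with the following property. For all $n\ge16$, some $v\in\mathcal V(C_{\mu,\varepsilon}\log\log n)$ satisfies*

$$\sup_t\mathrm{WSD}_t^2\le1/n,\qquad d_{\rm BL}(Q_{1/2},\mu)\le\varepsilon.$$

**Testing consequence.** Apply Theorem 3 with $n^2$ in place of $n$, which preserves the order of $L$. At any fixed time, the level-$\alpha$ exact-kernel test of Anonymous (2026, Equation (60)) with $n$ rows rejects this model with probability at most $\alpha\{1+O(1/n)\}$.

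### 4.1 Other kernels

The factor $\sqrt{\log n}$ belongs to the Gaussian kernel, but the exponential factor does not. Let $k$ be a bounded $C^2$ kernel with $B_k^2=\sup_x\operatorname{tr}[\nabla_x\nabla_yk(x,y)]_{y=x}<\infty$. Its WSD is the RKHS norm of $\mathbb E[\nabla_1k(X_t,\cdot)^\top u_t(X_t)]$.

**Proposition 2** (Kernel-independent amplification)**.** *For $M_0\le M\le\sqrt L$, some $v\in\mathcal V(L)$ satisfies*

$$\mathcal D(v)\ge e^{-11M},\qquad \sup_t\|\Pi_tu_t\|_{L^2(P_t)}\le e^{-L/2+CL/M}.$$

*For every kernel as above, its WSD is at most $B_ke^{-L/2+CL/M}$ at all times.*

## 5 DISCUSSION

A field that preserves the reference law need not preserve a nearby law. Such fields are therefore harmless when the residual vanishes and can be damaging when it is merely small. Scalar examples cannot show this effect. A gradient parametrization excludes it, which gives a quantitative reason to use one with weak continuity objectives. For a fixed reference, without the condition $Q_0=\nu_0$, the same proofs replace $L/2$ by $L$ and place the error in the generated samples.

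The results concern fixed dimension and first-derivative bounds. The examples need large second derivatives, for the reason given in Appendix B. They are worst cases, and I make no claim that training produces them. A diagnostic that simulates the model's intermediate marginals could detect them. The factor $e^{O(\sqrt L)}$, the critical case $\kappa=1$, and the best constant in Theorem 3 remain undetermined.

### Reproducibility statement

All results are analytic. Appendix A proves them and states the Poincaré inequality and elliptic estimate taken from the literature.

# A CERTIFICATION RATES: PROOFS AND SUPPORTING RESULTS

The shared analytic estimates come first, followed by the upper bounds and then the constructions. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $B_\varrho$ be the centered ball of radius $\varrho$.

### A.1 Standard reference and smoothing facts

The law $P_t$ is that of $\alpha_t\xi+\varsigma_tZ$, where $\xi\sim\mu_0$, $\alpha_t=\cos(\tau t)$ and $\varsigma_t^2=\varsigma^2\alpha_t^2+\sin^2(\tau t)$. Gaussian conditioning gives

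$$v_t^*(x)=\frac{\dot\varsigma_t}{\varsigma_t}x+\left(\dot\alpha_t-\alpha_t\frac{\dot\varsigma_t}{\varsigma_t}\right)\mathbb E[\xi\mid X_t=x].$$

The conditional law of $\xi$ is an exponential tilt of a compactly supported measure, so each of its cumulants is bounded. Hence $v_t^*$ is a smooth gradient with $|v_t^*(0)|+\operatorname{Lip}(v_t^*)\le C$. Its flow transports $(P_t)$. For $p=p_t$ and $b=\nabla\log p$, the same observation gives, uniformly in $t$,

$$\log p=-\frac{|x|^2}{2\varsigma_t^2}+O(\langle x\rangle),\qquad |b|\le C\langle x\rangle,\qquad |\nabla^jb|\le C_j\quad(j\ge1).\tag{7}$$

A probability measure supported in $B_a$ and convolved with $N(0,\sigma^2I)$ has Poincaré constant at most $\sigma^2e^{4a^2/\sigma^2}$ (Bardet et al., 2018, Theorem 1.2). Thus $\operatorname{Var}_{P_t}\varphi\le C\int|\nabla\varphi|^2dP_t$.

Fix a smooth even function $m$ with $\mathbf 1_{B_1}\le m\le\mathbf 1_{B_2}$, and let $S_r$ be the Fourier multiplier $m(\cdot/r)$. These operators are uniformly bounded on $L^2$ and $L^\infty$. Their kernels are Schwartz functions whose moments of positive order vanish. Taylor's formula therefore gives, for $r\ge1$,

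$$\|a-S_ra\|_\infty\le C_jr^{-j}\|\nabla^ja\|_\infty,\qquad |\nabla a|\le L\langle x\rangle^2\ \Longrightarrow\ |a-S_ra|\le CL\langle x\rangle^2/r.\tag{8}$$

### A.2 From WSD to the projected error

Fix a time and suppress it. For $r\ge2$, put

$$E_r=L/r+e^{17sr^2}\,\mathrm{WSD}.$$

**Lemma A.1** (Projected error)**.** *Every error field satisfying the bounds in (2) has $\|\Pi u\|_{L^2(P)}\le CE_r$.*

*Proof.* The function $f=R/p=-\nabla\cdot u-b\cdot u$ satisfies $|f|\le CL\langle x\rangle^2$. In particular, $\|R\|_2+\|R\|_\infty\le CL$.

Take $\varrho=A\sqrt{\log r}$, with $A$ a constant large enough that $\varrho\ge2$ and

$$\int_{|x|>\varrho}\langle x\rangle^4\,dP\le Cr^{-2}.\tag{9}$$

Let $\chi$ be a smooth cutoff equal to one on $B_{2\varrho}$ and supported in $B_{3\varrho}$, with derivative bounds independent of $r$. For $a=\chi/p$ or $a=\chi/\sqrt p$, (7) gives $\|\nabla^ja\|_\infty\le C_j\varrho^jr^{A'}$, where $A'$ does not depend on $j$.

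The spectrum of $S_ra$ lies in $B_{2r}$, and the spectrum of $R-S_{4r}R$ lies outside $B_{4r}$. Their product is annihilated by $S_r$. Consequently

$$S_r(aR)=S_r\{(a-S_ra)R\}+S_r\{S_ra\cdot S_{4r}R\}.$$

On $B_{8r}$ we have $\pi_s\ge ce^{-32sr^2}$. Plancherel and Cauchy–Schwarz bound both $\|S_{4r}R\|_2$ and $\|S_{4r}R\|_\infty$ by $Cr^{d/2}e^{16sr^2}\mathrm{WSD}$. Applying (8) with a fixed $j\ge A'+2$ now yields

$$\|S_r(\chi f)\|_\infty+\|S_r(\chi f\sqrt p)\|_2\le CE_r.\tag{10}$$

Set $F=f\sqrt p$, so that $\|F\|_2\le CL$. Equations (9) and (10) give $\|S_rF\|_2\le CE_r$. The remainder has spectrum outside $B_r$, and hence

$$\|F\|_{H^{-1}}\le\|S_rF\|_2+r^{-1}\|F\|_2\le CE_r.\tag{11}$$

For $\varphi\in C_c^\infty$, write $\bar\varphi=\varphi-\int\varphi\,dP$. Integration by parts gives

$$\int|\nabla(\bar\varphi\sqrt p)|^2=\int|\nabla\varphi|^2dP-\int\bar\varphi^2\left(\tfrac12\nabla\cdot b+\tfrac14|b|^2\right)dP.$$

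By (7) and the Poincaré inequality, $\|\bar\varphi\sqrt p\|_{H^1}\le C\|\nabla\varphi\|_{L^2(P)}$. Since $\int\nabla\varphi\cdot u\,dP=\int\bar\varphi\sqrt p\,F$, the claim follows from (11). □

**Lemma A.2** (Local supremum of a gradient error)**.** *Suppose also that $u$ is a gradient, and put $u^\sharp(y)=\sup\{|u(x)|:|x-y|\le1/\langle y\rangle\}$. Then $\|u^\sharp\|_{L^2(P)}\le CE_r$.*

*Proof.* Write $u=\nabla\psi$ with $\psi(0)=0$, so that $|\psi|\le CL\langle x\rangle^2$. Cutting off and mollifying $\psi$ shows that $\Pi u=u$. Lemma A.1 thus gives $\|u\|_{L^2(P)}\le CE_r$.

Let $\tilde\psi=S_r(\chi\psi)$. We have

$$\Delta(\chi\psi)=-\chi f+\beta,\qquad \beta=-\chi\,b\cdot u+2\nabla\chi\cdot u+\psi\Delta\chi.$$

The gradients of $\beta$ and $\nabla(\chi\psi)$ are bounded by $CL\langle x\rangle^2$. On $B_{2\varrho}$ these two functions equal $-b\cdot u$ and $u$. By (8) and (10), on that ball,

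$$|\nabla\tilde\psi-u|\le C\langle x\rangle^2E_r,\qquad |\Delta\tilde\psi+b\cdot\nabla\tilde\psi|\le C\langle x\rangle^3E_r.\tag{12}$$

For a smooth function $h$ and a bounded drift $b_0$, the interior gradient estimate is

$$\sup_{B_1}|\nabla h|\le C\big(\|\nabla h\|_{L^2(B_2)}+\|\Delta h+b_0\cdot\nabla h\|_{L^\infty(B_2)}\big).$$

Its constant depends on $d$ and $\|b_0\|_\infty$. It follows from Gilbarg & Trudinger (2001, Theorems 8.17 and 8.32) after subtracting the mean of $h$.

Rescale this estimate to $D_y=B(y,2/\langle y\rangle)$. The rescaled drift is uniformly bounded by (7). For $|y|\le\varrho$, the ball $D_y$ lies in $B_{2\varrho}$, so (12) gives

$$u^\sharp(y)^2\le\frac C{|D_y|}\int_{D_y}|u|^2+C\langle y\rangle^4E_r^2.$$

For $x\in D_y$ we have $p(x)\asymp p(y)$ and $\langle x\rangle\asymp\langle y\rangle$. By Fubini, the $P$-integral of the first term is at most $C\|u\|_{L^2(P)}^2$. For $|y|>\varrho$, use $u^\sharp(y)\le CL\langle y\rangle$ and (9). □

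### A.3 Upper bounds

Let $q(v)\le1/n$ and take $r=\max\{2,\sqrt{\log n/(68s)}\}$. Then

$$E_r(t)\le L/r+Cn^{1/4}\mathrm{WSD}_t,\qquad \int_0^1\mathrm{WSD}_t\,dt\le n^{-1/2}.\tag{13}$$

Let $Y_t\sim P_t$ follow the reference flow.

*Proof of (4).* Let $\tilde Y_t$ follow the model flow with $\tilde Y_1=Y_1$, and run both backward. Their velocities differ by

$$v_t^*(\tilde Y_t)-v_t^*(Y_t)+u_t(\tilde Y_t).$$

Until their distance first reaches $1/\langle Y_t\rangle$, Grönwall's inequality bounds that distance by

$$J=C\int_0^1u_t^\sharp(Y_t)\,dt.$$

The reference flow also satisfies $\langle Y_t\rangle\le C'\langle Y_1\rangle$, with $C'\ge1$. If $C'\langle Y_1\rangle J<1$, the distance therefore never reaches $1/\langle Y_t\rangle$. On this event and on its complement,

$$\min\{2,|\tilde Y_t-Y_t|\}\le2C'\langle Y_1\rangle J.$$

Cauchy–Schwarz, Lemma A.2 and (13) give $\mathcal D(v)\le C\int_0^1E_r(t)\,dt\le CL/\sqrt{\log n}$. □

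*Proof of (5).* Let $\Phi_{t,a}$ be the model flow from time $a$ to time $t$. It suffices to test with $C^1$ functions $\varphi$ of BL norm at most one. The chain rule gives

$$\frac d{da}\mathbb E\,\varphi(\Phi_{t,a}(Y_a))=-\int\nabla(\varphi\circ\Phi_{t,a})\cdot u_a\,dP_a.$$

The gradient on the right is bounded by $Ce^{L|t-a|}$, and $u_a$ may be replaced by $\Pi_au_a$. At $a=t$ the expectation is $\int\varphi\,dP_t$. At both $a=0$ and $a=1$ it is $\int\varphi\,dQ_t$, because the endpoint laws agree.

Integrate from the nearer endpoint. Lemma A.1 and (13) give

$$d_{\rm BL}(Q_t,P_t)\le\frac Cr\int_0^{1/2}Le^{La}\,da+Ce^{L/2}n^{-1/4}\le\frac{Ce^{L/2}}{\sqrt{\log n}}.\qquad\square$$

### A.4 Hidden controls and the gradient lower bound

From now on $\nu_0=\gamma$, so $P_t=\gamma$ and $v^*=0$.

A *control of length $\Lambda$* is a family of fields $(w_a)_{0\le a\le\Lambda}$ with $\|w_a\|_\infty\le1$ and $\operatorname{Lip}(w_a)\le1$. It consists of finitely many pieces, on each of which $w$ and $\nabla w$ are jointly continuous. Its terminal flow map is $e^\Lambda$-Lipschitz. After rescaling time, fields obeying these bounds with $B$ in place of one, run for time $a$, form a control of length $Ba$.

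A *gauge field* satisfies $\nabla\cdot(w\phi)=0$. A control is *$r$-hidden* if each $w_a$ either is a gauge field or has its distributional spectrum in $\{|\omega|\ge r\}$.

**Lemma A.3** (Closing the loop)**.** *There is a constant $C_*\ge1$ with the following property. Suppose an $r$-hidden control has length $\Lambda<L/2$ and terminal map $\Psi$, where $r\ge C_*\sqrt{\log(Ln)}$. Then some $v\in\mathcal V(L)$ has $Q_{1/2}=\Psi_\#\gamma$ and $\sup_t\mathrm{WSD}_t^2\le1/n$. Each $v_t$ is a control field multiplied by a scalar of modulus at most $L$.*

*Proof.* Choose a $C^1$ function $\rho$ that rises from $0$ to $\Lambda$ on $[0,1/2]$ and returns symmetrically. Since $2\Lambda<L$, we can require that $|\rho'|\le L$ and that $\rho'$ vanish at the junctions between pieces. Set $v_t=\rho'(t)w_{\rho(t)}$. Its flow is the control flow at time $\rho(t)$, which is the identity at both endpoints.

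Gauge fields have zero residual. Suppose instead that $w$ has spectrum outside $B_r$. For $|\omega|\le r/4$, the Schwartz function $e^{-i\omega\cdot x}S_{r/4}\phi$ has spectrum in $B_{3r/4}$ and integrates to zero against $w$. Thus

$$|\widehat{w\phi}(\omega)|\le\|\phi-S_{r/4}\phi\|_1\le Ce^{-cr^2}.$$

The last step bounds the $L^1$ norm by the $H^d$ norm of the Fourier transform. For $|\omega|>r/4$, use $|\widehat{w\phi}|\le1$ and the Gaussian tail of $\pi_s$. Equation (1) gives $\mathrm{WSD}_t^2\le CL^2e^{-cr^2}$, which is at most $1/n$ for large $C_*$. □

*Proof of the lower bound in Theorem 1.* Take $r=C_*\sqrt{\log(Ln)}$, $\Lambda=L/3$, and the gradient control

$$w_a(x)=r^{-1}\cos(rx_1-a)\,e_1.$$

Along a trajectory, $\theta=rx_1-a$ solves $\theta'=\cos\theta-1$, so it cannot cross a multiple of $2\pi$. Every particle therefore moves in direction $e_1$ by at least $(\Lambda-2\pi)/r\ge L/(6r)$.

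Apply Lemma A.3 and test with $\tanh x_1$ to obtain $\mathcal D(v)\ge c\min\{1,L/r\}$. If $n\ge L$, then $r\le C\sqrt{\log n}$. If $n<L$, then $L/r\ge c$. Both cases give the stated bound. □

### A.5 Rearrangement and amplification

The next lemma sends almost all the mass of each small cube to a chosen point of that cube.

**Lemma A.4** (Hidden rearrangement)**.** *Partition $\mathbb R^d$ into a grid of cubes $C_k$ with centers $x_k$ and side $\lambda\le1$. Let $|z_k-x_k|\le\lambda/4$ and $0<\delta<1/2$. There is a control of length at most $C\log(1/\delta)$ whose terminal map satisfies*

$$|\Psi(x)-z_k|\le C\delta\lambda\quad\text{whenever }x\in C_k\text{ and }\operatorname{dist}(x,\partial C_k)\ge\delta\lambda.$$

*Its fields are bounded by $C\lambda$ and have spectrum in $\{|\omega|\ge1/\lambda\}$. For any given probability measure, some translate of the grid gives the excluded points mass at most $2d\delta$.*

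*Proof.* The last assertion follows by averaging over translates. For the rest, assume $x_k=\lambda k$ with $k\in\mathbb Z^d$.

First run the field with components $-\frac\lambda{2\pi}\sin(2\pi x_i/\lambda)$ for time $2\log(1/\delta)$. This multiplies $\tan\{\pi(x_i/\lambda-k_i)\}$ by $\delta^2$. At a retained point that tangent initially has modulus at most $1/\delta$. The point therefore ends within $C\delta\lambda$ of $x_k$.

Next put $z_k(a)=(1-a)x_k+az_k$ for $0\le a\le1$. These points satisfy $|z_k(a)-z_j(a)|\ge\lambda|k-j|/2$. Choose a real Schwartz function $\eta$ with $\eta(0)=1$ and spectrum outside $B_1$. Replacing it by $\eta(B\,\cdot)$ for a large constant $B$ ensures

$$\sum_{j\ne0}\ \sup_{|x|\ge|j|/2}|\eta(x)|\le\tfrac12.$$

The matrix with entries $\eta\{(z_k(a)-z_j(a))/\lambda\}$ then differs from the identity by at most $1/2$ on $\ell^\infty$, and it is norm-continuous in $a$. Inverting it gives continuous vector coefficients $|c_j(a)|\le\lambda/2$ such that

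$$w_a(x)=\sum_jc_j(a)\,\eta\left(\frac{x-z_j(a)}\lambda\right)\quad\text{satisfies}\quad w_a(z_k(a))=z_k-x_k.$$

Separation and Schwartz decay give $\|w_a\|_\infty\le C\lambda$ and $\operatorname{Lip}(w_a)\le C$. The series converges boundedly and locally uniformly, so it retains the spectral gap. Its time-one flow is $e^C$-Lipschitz and maps each $x_k$ to $z_k$. Concatenate the two stages. □

To construct gauge fields, put $g(x)=\int_0^xe^{-y^2/2}dy$ and $\Gamma(x)=(g(x_1),\dots,g(x_d))$. This chart maps $\gamma$ to the uniform law on an open cube $U$. If $W$ is divergence-free on $U$, then

$$w_i(x)=e^{x_i^2/2}\,W_i(\Gamma(x))\tag{14}$$

is a gauge field, and $\Gamma$ conjugates the two flows.

**Lemma A.5** (Stretching at almost the Lipschitz rate)**.** *Let $d\ge2$, $M\ge3$, $K=e^M$, $N\in\mathbb N$ and $0<\ell\le K^{-3}$. Put*

$$\mathsf B=\{x:|x_1|\le K^{-3},\ |x_2|\le K^{-4}\}.$$

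*There is a control of gauge fields, of length at most $N(M+C_0)$, whose terminal map $\Phi$ has the following property. On every segment in $\mathsf B$ that is parallel to $e_1$ and has length $2\ell K^{-N}$, the function $g(\Phi(x)_1)$ ranges over an interval of length at least $\ell$.*

*Proof.* Work in the first two chart coordinates $y=(y_1,y_2)$, leaving the others fixed. Put $\ell_j=\ell K^{j-N}$. A stream function $H$ generates the field $(\partial_2H,-\partial_1H)$. Stage $j$, for $0\le j<N$, runs three such fields in order.

| Motion | Stream function | Duration |
|---|---|---|
| Fold | $\ell_j^2\cos(2\pi y_1/\ell_j)/(2\pi)$ | $1$ |
| Stretch | $-y_1y_2$ | $M$ |
| Quarter turn | $(y_1^2+y_2^2)/2$ | $\pi/2$ |

Their composition is

$$F_j(y)=\big(Ky_2+\ell_{j+1}\sin(2\pi y_1/\ell_j),\ -y_1/K\big).$$

*Confinement.* Each $F_j$ increases $\max\{|y_1|,K|y_2|\}$ by at most $\ell_{j+1}$, and $\sum_j\ell_{j+1}\le2K^{-3}$. For a point starting in $\Gamma(\mathsf B)$, this quantity stays below $3K^{-3}$ between stages and during folds. Both coordinates stay below $3K^{-3}$ during stretches, and turns preserve $|y|$. The whole trajectory thus lies in $|y|\le5K^{-3}\le K^{-2}$.

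*Length.* Multiply each stream function by $\zeta(y)=\zeta_0(M^{-1}\log|y|)$. Here $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to one below $-2$ and zero above $-1$. The trajectories just described are unchanged, and

$$|\nabla\zeta|\le\frac C{M|y|},\qquad|\nabla^2\zeta|\le\frac C{M|y|^2}.$$

Wherever $\zeta$ varies, all three stream functions satisfy $|H|\le|y|^2$ and $|\nabla H|\le|y|$. The cutoff therefore adds at most $C/M$ to each Lipschitz constant. The stretch has constant at most $1+C/M$, and the other two have constant at most $C$.

Each resulting field $W$ is supported in $|y|\le1/K$, so $\|W\|_\infty\le\operatorname{Lip}(W)/K$. Differentiating (14) gives

$$\max\{\|w\|_\infty,\operatorname{Lip}(w)\}\le(1+CK^{-2})\operatorname{Lip}(W).$$

Each stage consequently has length at most $M+C_0$.

*Crossing.* Call a curve $j$-crossing if its first coordinate has range of length exactly $\ell_j$ and its second has range of length at most $\ell_j$. On such a curve, the sine in $F_j$ takes both values $\pm1$. The first coordinate of the image has range at least $2\ell_{j+1}-K\ell_j=\ell_{j+1}$. The second has range $\ell_j/K$. The image therefore contains a $(j+1)$-crossing subcurve.

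Since $g'\ge1/2$ on $[-1,1]$, the chart image of each segment in the statement contains a $0$-crossing curve. Induction finishes the proof. □

*Proof of (6) and Proposition 2.* Take $\Phi$ from Lemma A.5 with $N\ge2$, and set

$$\varphi(x)=\frac\ell{2\pi}\cos\frac{2\pi g(x_1)}\ell,\qquad\lambda=4\ell K^{-N},\qquad\delta=c_0K^{-7}e^{-C_0N}.$$

The function $\varphi$ has BL norm at most one. Choose a grid of side $\lambda$ whose excluded set has Gaussian mass at most $2d\delta$. In each cube, let $z_k^+$ and $z_k^-$ maximize and minimize $\varphi\circ\Phi$ on the segment $x_k+[-\lambda/4,\lambda/4]e_1$.

If $C_k\subset\mathsf B$, Lemma A.5 shows that these extreme values differ by $\ell/\pi$. Since $\lambda\le K^{-4}/2$, such cubes cover $\frac12\mathsf B$ and have total mass at least $cK^{-7}$. In all other cubes the difference is nonnegative.

Let $\Psi^\pm$ be the two rearrangements from Lemma A.4. The Lipschitz bound for $\Phi$ gives

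$$\left|\int\varphi\circ\Phi\circ\Psi^\pm\,d\gamma-\sum_k\gamma(C_k)\,\varphi(\Phi(z_k^\pm))\right|\le C\delta\ell+C\delta\lambda e^{N(M+C_0)}\le Cc_0\ell K^{-7}.$$

For a small constant $c_0$, the two integrals differ by at least $c\ell K^{-7}$. At least one sign therefore satisfies

$$d_{\rm BL}\big((\Phi\circ\Psi^\pm)_\#\gamma,\gamma\big)\ge c\ell K^{-7}.\tag{15}$$

The corresponding control is $(1/\lambda)$-hidden and has length at most $NM+C_1(N+M)$.

Choose the largest $N$ for which this length bound is at most $L/2-1$. Both $N$ and $M$ are at most $L/M$, so maximality gives

$$NM\ge L/2-CL/M.$$

For large $M_0$, this choice exists and has $N\ge2$. Now take

$$\ell=\min\left\{K^{-3},\frac{K^N}{4C_*\sqrt{\log(Ln)}}\right\}.$$

Then $1/\lambda\ge C_*\sqrt{\log(Ln)}$, so Lemma A.3 applies. Since $L/M\ge\sqrt L$, we have $4C_*\sqrt{\log(Ln)}\le e^{CL/M}\sqrt{\log n}$. Substitution in (15) proves (6), once $M_0$ is large enough that $cK^{-10}\ge K^{-11}$.

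For Proposition 2, take $\ell=K^{-3}$ and close the loop with the same time change $\rho$. Equation (15) gives $\mathcal D(v)\ge K^{-11}$. At each time, $v_t$ either has zero residual or is bounded by $CL\lambda\le e^{-L/2+CL/M}$. In the second case, its projection is bounded by its supremum norm, and its kernel residual by $B_k$ times that norm. □

*Proof of Proposition 1.* For $\kappa<1$, combine (5) with (6) at $M=\sqrt{L_n}$. For $\kappa>1$, fix $M\ge M_0$ with $\kappa(1/2-C/M)\ge1/2$. Then (6) gives $\Omega_n(L_n)\ge e^{-11M}$ for all large $n$. □

### A.6 Arbitrary midpoints

*Proof of Theorem 3.* We simulate a fixed smooth flow by a bounded number of hidden moves. Constants in this proof may depend on $\mu$ and $\varepsilon$.

*The target flow.* Approximate $\mu$ by a regular endpoint, reverse its reference velocity in time, and cut that velocity off outside a large ball. The resulting flow carries $\gamma$ within $\varepsilon/2$ of $\mu$. After applying $\Gamma$ and rescaling time, it is generated by a smooth field $V_a$, $0\le a\le A$, with $|V_a|\le1$. Choose closed cubes $U_0\Subset U_1\Subset U_2\Subset U$ such that $U_0$ contains the support of $V$ and has uniform mass at least $1-\varepsilon/16$.

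*One move.* Fix a time $a$, coordinates $i\ne i'$, a number $K\ge3$ and a small $\ell>0$. Put $\ell_j=\ell K^{j-N}$. Apply $N$ shears in which $y_i$ and $y_{i'}$ alternate as the driving coordinate. Shear $j$, for $0\le j<N$, adds

$$\ell_{j+1}\sin(2\pi y_{\rm drive}/\ell_j)$$

to the other coordinate. Arrange that the last shear changes $y_i$. Multiply the stream functions by a fixed cutoff that equals one on $U_2$ and has compact support in $U$. By (14), this gives a gauge control of length at most $CKN$.

Suppose a curve has driving range $\ell_j$ and other range at most $\ell_j$. Shear $j$ makes the other range at least $2\ell_{j+1}-\ell_j\ge\ell_{j+1}$. The crossing induction of Lemma A.5 therefore applies. On every segment of length $\ell_0$ near $U_1$, parallel to the first driving axis, the last sine takes all values in $[-1,1]$. The earlier shears move each point by at most $2\ell/K$ in total.

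Take a grid of side $\lambda=C'\ell_0$. Choose $C'$ so that, in each cube meeting $\Gamma^{-1}(U_1)$, the central segment of length $\lambda/2$ along that axis has chart length at least $\ell_0$. Select $z_k$ on this segment so that the last sine equals $V_a^i(\Gamma(x_k))$. In the remaining cubes, let $z_k=x_k$.

Before the shears, apply Lemma A.4 with $\delta=e^{-CKN}$, translating the grid to suit the current law. The shears enlarge the rearrangement error to at most $C\lambda$. For large $N$, outside an event of probability $2d\delta$, a chart position $y\in U_1$ therefore moves to within $3\ell/K$ of

$$y+\ell V_a^i(y)e_i.$$

This move is $(1/\lambda)$-hidden and has length $O(KN)$.

*Composition.* Take $A/\ell$ to be an integer. Perform the moves for $i=1,\dots,d$ at each of $a=0,\ell,\dots,A-\ell$. They form an Euler scheme for $V$ with local error $O(\ell^2+\ell/K)$. By the discrete Grönwall inequality, points starting in $U_0$ have global error $O(\ell+1/K)$, outside the exceptional events.

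Fix $\ell$ small and $K$ large, so that these points remain in $U_1$ and their final error in the original coordinates is at most $\varepsilon/4$. The number of moves is now fixed. For large $N$, their total exceptional probability is at most $\varepsilon/16$. The terminal law is then within $\varepsilon/2+\varepsilon/4+2(\varepsilon/16+\varepsilon/16)=\varepsilon$ of $\mu$.

The total length is $O(N)$, while $1/\lambda\ge cK^N$. Thus $N=\lceil\log\log n\rceil+N_0$, for a large constant $N_0$, meets the hypothesis of Lemma A.3 with $L=C_{\mu,\varepsilon}\log\log n$. □

*Verification of the testing consequence.* Let $S_0$ bound the second moment of an RKHS row. Interpolation noise forces $S_0\ge d\tau^2/s$. The test rejects when its U-statistic $U_n$ exceeds $S_0\sqrt{2/\{\alpha n(n-1)\}}$. With $q_t=\mathrm{WSD}_t^2\le n^{-2}$, the usual variance formula gives

$$\mathbb EU_n^2\le q_t^2+\frac{4q_tS_0}n+\frac{2S_0^2}{n(n-1)}.$$

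Markov's inequality proves the claim. □

# B RELATED WORK AND ATTRIBUTION

**Residuals and path bounds.** WSD, the signal scale $1/n$, and the device of closing a loop by a time change are taken from Anonymous (2026). Its Equation (88) is the Duhamel–Grönwall bound that underlies (5) once Lemma A.1 is available. Its Appendix C rules out a distribution-free comparison between Gaussian-kernel and BL residual norms. Nakano (2026, Theorem 2) proves that near-minimizers of a kernel-penalized kinetic energy converge to the optimal gradient field, without a rate. Vayer & Gribonval (2023) control Wasserstein distances between regular probability measures by kernel norms. Lemma A.1 uses the same general principle of trading smoothness for high-frequency control, applied to a weighted divergence.

Pfrommer et al. (2025) bound path total variation by $\int\|R_t\|_{\rm TV}\,dt$, with no exponential factor. This explains the role of second derivatives. If $|\nabla^2u_t|\le L_2$, the function $F$ in (11) has $\|F\|_{H^1}\le C(L+L_2)$. Interpolation gives $\|R_t\|_{\rm TV}\le\|F\|_2\le C\sqrt{(L+L_2)E_r}$. A value of $\log n$ polynomial in $L+L_2$ then suffices at fixed tolerance.

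**Gauge freedom.** Horvat & Pfister (2024) show that exact sampling does not require a conservative field, and Berman et al. (2026) use this freedom in weak-form learning. Khelifa et al. (2026) bound the endpoint divergence of stochastic samplers through the gradient projection of the score error. Proposition 2 and the proof of (5) give the sharp exponent for the corresponding deterministic statement. Obzherin & Khrulkov (2026) show that marginal-preserving fields can change the output of a discrete solver. The effect studied here occurs under exact integration.

**Mixing and amplification.** The conversion of fine structure into coarse structure by a flow goes back to Orr (1907). Exponential mixing and un-mixing under derivative constraints are established by Yao & Zlatoš (2017) and Alberti et al. (2019), the latter including Lipschitz fields. Those results give an exponential rate up to a constant in the exponent. Proposition 1 needs that constant to approach one, which Lemma A.5 achieves by making folds cheap relative to stretches. Its crossing argument is the classical horseshoe argument (Smale, 1967).

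Comparing flows through a maximal function evaluated along trajectories follows Crippa & De Lellis (2008). Traveling-wave trapping, logarithmic cutoffs and interpolation by diagonal dominance are standard. The contribution here is the pair of matching certification rates, their transition, and the arbitrary-midpoint construction.
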